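\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\nnz}{nnz}

\title{Communication Complexity of an Algebraic Fast Multipole Method for Diffusion Operators with Arbitrary Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast multipole method (FMM) applies the Green's function of the three-dimensional Laplacian on $P$ processes with $\Oh(\log P)$ messages and $\Oh(\log P+(N/P)^{2/3})$ words. The extension of this bound to hierarchical matrices assumes far-field blocks of bounded rank, which fails for strongly varying coefficients. We prove that the bound itself survives. Let $A$ be any nonsingular symmetric diagonally dominant matrix with nonpositive off-diagonal entries on a uniform or well-shaped graded three-dimensional mesh. After a polynomial-time setup, which is not counted, $A^{-1}$ can be applied to any fixed accuracy in the energy norm with $\Oh(N/P+\log P)$ flops, $\Oh(\log P)$ messages and $\Oh(\log P+(N/P)^{2/3})$ words. The constants are large but do not depend on the coefficients. For such a matrix on an arbitrary graph, with at most $h$ shared nodes per process, $\Oh(\log P+h)$ words suffice. On the uniform grid at accuracy $1/10$ we prove matching lower bounds on messages and words, for every balanced layout and every algorithm with a fixed schedule and continuous messages. The method rests on a new telescoping representation of $A^{-1}$ with $\Oh(N)$ nonzeros and $\Oh(\log\log N)$ levels, and this number of levels is optimal for the format.
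\end{abstract}

\section{Introduction}
\subsection{Fast multipole communication without a Green's function}
On a very large machine, the FMM \cite{GR} is valuable for its communication as much as for its arithmetic. For $N$ uniformly distributed points in three dimensions, each of $P$ processes exchanges $\Oh(\log P)$ messages and $\Oh(\log P+(N/P)^{2/3})$ words \cite{IYK,YTK}. This is the cost of one halo exchange and one global sum. Yokota, Turkiyyah and Keyes \cite{YTK} proposed an algebraic fast multipole method that would keep this cost while tolerating the variable coefficients handled by algebraic multigrid. They derived the bound for $\mathcal H^2$-matrices of fixed rank and bounded block bandwidth. They asked what becomes of it for operators that lack such a structure, and what then takes the place of the dimension.

Diffusion operators already leave the geometric fixed-rank setting. Take a cubic grid that conducts along one axis only, with both ends of every line grounded. Consider two facing $s\times s$ squares, at one third and two thirds of its length. The block of the Green's function between them is a multiple of the identity, half as large as the two diagonal blocks. It therefore has rank $s^2$ in every sufficiently close approximation in the energy norm, although the squares may be well separated. General coefficients can create conducting channels of any shape, on many scales at once.

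We answer the question for inverses of diffusion operators. The FMM bound holds for all coefficients, and it cannot be improved. On a general graph, the surface term is replaced by the halo size of the sparse matrix itself. Thus, after setup and at fixed accuracy, applying the dense inverse moves no more data, up to a constant, than one halo exchange and one global sum.

The main idea is a form of screening. If a suitable fraction $1/k$ of the nodes is grounded, the interaction between dipoles on the edges becomes absolutely summable, with a bound that depends only on $k$. It can then be sparsified. A spanning forest converts charges into such dipoles and into monopoles on the grounded nodes, which form the next level. One level therefore coarsens by an arbitrary factor $k$, with error $1/k$, using $k^{\Oh(1)}$ nonzeros per node. The factor can grow doubly exponentially from level to level.

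Section 1.2 defines the operators and the cost model, and Section 1.3 reviews earlier work. Section 2 derives the upper and lower bounds on communication. It uses two results on the representation of $A^{-1}$, which are proved in Section 3. Section 4 lists the conclusions and the remaining questions.

\subsection{Operators and architecture}
A \emph{network} on a node set $V$ is a symmetric matrix $A$ of the form
\[
\|u\|_A^2:=u^TAu=\sum_{e=\{x,y\}}w_e(u_x-u_y)^2,\qquad u_0=0 .
\]
The edges join elements of $V\cup\{0\}$, where $0$ is the ground, and the conductances $w_e>0$ are arbitrary. Networks are exactly the symmetric diagonally dominant matrices with nonpositive off-diagonal entries. They include two-point finite volume discretizations of $-\nabla\cdot(a\nabla u)$ at any contrast. We write $X\approx_\epsilon Y$ for $e^{-\epsilon}Y\preceq X\preceq e^{\epsilon}Y$. If $Z\approx_\epsilon A^{-1}$, then $\|Zb-A^{-1}b\|_A\le(e^\epsilon-1)\|A^{-1}b\|_A$ for all $b$. Vectors and matrices are extended by zero where necessary.

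A \emph{distribution} of $A$ is a splitting $A=\sum_{p=0}^{P-1}A_p$, where $A_p$ is a network on $V_p$ and $\bigcup_pV_p=V$. A node is \emph{shared} if it belongs to more than one $V_p$. Throughout, $N=|V|$, and each $V_p$ has at most $n$ nodes, of which at most $h$ are shared, with $1\le h\le n$. Process $p$ starts with a vector $b_p\in\R^{V_p}$. It must finish with the restriction of $Zb$ to $V_p$, where $b=\sum_pb_p$.

Communication proceeds in steps. In a step, each process sends at most one message and receives at most one. The number of \emph{messages} is the number of steps. The number of \emph{words} is the sum, over the steps, of the length of the longest message. Flops are counted along the critical path in the same way. A word is a real number and arithmetic is exact. The schedule may depend on $A$ but not on $b$. Partitioning and setup are not counted. All our constructions can be carried out sequentially, with randomization, in an expected number of operations polynomial in $N$, $P$ and $1/\epsilon$.

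When $P$ is a power of two, a \emph{group} of size $g=2^i$ is a block of processes $\{tg,\dots,(t+1)g-1\}$, that is, a subcube of the hypercube. Its \emph{boundary} is the set of nodes held both inside and outside it. The distribution has \emph{surface exponent} $\alpha\in(0,1)$ if every group of size $g$ has at most $hg^\alpha$ boundary nodes.

\subsection{Hierarchical solvers}
Provably good partitions for adaptive $N$-body methods go back to Teng \cite{Teng}. Distributed hierarchical matrix algorithms \cite{LPY,LCDL} are analyzed under assumptions on the block ranks. Bebendorf and Hackbusch \cite{BH} bound these ranks for measurable coefficients, with constants that depend on the contrast. Spectral domain decomposition methods \cite{GenEO} have condition numbers independent of the contrast, but the size of their coarse problem depends on the coefficients. The factorization of Tufo and Fischer \cite{TF} needs only $\Oh(\log P)$ messages for any coefficients, at the price of superlinear work and $\Oh(N^{2/3}\log P)$ words. The communication in coarse solves remains a practical concern at the exascale \cite{RFO}.

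The closest results come from graph algorithms. Following Peng and Spielman \cite{PS}, Lee, Peng and Spielman \cite{LPS} showed that every nonsingular network has an approximate inverse of size $\Oh(N)$ and depth $\Oh(\log N(\log\log N)^2)$. Their construction removes a constant fraction of the nodes at a time and has $\Oh(\log N)$ levels. Ours has $\Oh(\log\log N)$ levels, and this is what gives the optimal number of messages. Distributed Laplacian solvers with overhead $N^{o(1)}$, setup included, are known in a different model \cite{FGL}. We know of no earlier method that attains the FMM bound for arbitrary coefficients.

Several ingredients are borrowed. We use the sparsifiers of Batson, Spielman and Srivastava \cite{BSS}, and maximum spanning trees as in Vaidya's preconditioners \cite{Bern}. Shortening random walks by random terminals is due to Durfee, Gao, Goranci and Peng \cite{DGGP}. The further removal of frequently visited nodes appears in the congestion reduction subsets of Axiotis, M\k{a}dry and Vladu \cite{AMV}. Schild, Rao and Srivastava \cite{SRS} proved a localization theorem for the dipole interaction, with a bound polylogarithmic in $N$. We need a bound independent of $N$, and we obtain it by grounding. The new step is to sparsify the screened interaction and to build a whole level from it.

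\section{Communication Complexity of the Solution Operator}
Table~\ref{tab:compare} compares the main result with earlier bounds.

\begin{table}[t]
\caption{Cost of applying the solution operator on a three-dimensional grid, after setup. Constant factors are omitted. The method of \cite{TF} is exact, and the others have fixed accuracy.}
\label{tab:compare}
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Reference & Coefficients & Flops & Messages & Words\\
\hline\hline
FMM \cite{IYK,YTK} & constant & $N/P+\log P$ & $\log P$ & $\log P+(N/P)^{2/3}$\\
\hline
Tufo, Fischer \cite{TF} & arbitrary & $N^{5/3}/P$ & $\log P$ & $N^{2/3}\log P$\\
\hline
Lee \textit{et al.} \cite{LPS} & arbitrary & $N/P+\log N(\log\log N)^2$ & \multicolumn{2}{c|}{not analyzed}\\
\hline
Theorem~\ref{thm:main} & arbitrary & $N/P+\log P$ & $\log P$ & $\log P+(N/P)^{2/3}$\\
\hline
Lower bound, Theorem~\ref{thm:lower} & constant & & $\log P$ & $\log P+(N/P)^{2/3}$\\
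\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Fix $0<\epsilon\le1/2$, and let a nonsingular network $A$ be distributed over $P\ge2$ processes.
\begin{enumerate}
\item[(a)] If $P$ is a power of two and the distribution has surface exponent $\alpha<1$, then some $Z\approx_\epsilon A^{-1}$ can be applied with $\Oh(n+\log P)$ flops, $\Oh(\log P)$ messages and $\Oh(\log P+h)$ words. Each process communicates only with its $\log_2P$ hypercube neighbors.
\item[(b)] For an arbitrary distribution, some $Z\approx_\epsilon A^{-1}$ can be applied with $\Oh(n+\log P)$ flops and $\Oh(\log P+h)$ words.
\end{enumerate}
The constants depend only on $\epsilon$ and, in (a), on $\alpha$.
\end{theorem}

As in the analysis of the FMM, we separate a local hierarchy inside each process from a global hierarchy above the processes.

\subsection{Coarsening and the local hierarchy}\label{sec:local}
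An \emph{$\epsilon$-coarsening} of a network $A$ on $V$ consists of a partition $V=F\cup C$, a network $A'$ on $C$, and two matrices $D$ and $E$. The matrix $D$ is symmetric, positive definite on $F\times F$ and zero elsewhere. The matrix $E$ has size $V\times C$, and its rows in $C$ form the identity. We require
\begin{equation}\label{eq:coarse}
\|u+Ev\|_A^2\;\approx_\epsilon\;u^TD_{FF}^{-1}u+v^TA'v\qquad(u\in\R^F,\ v\in\R^C).
\end{equation}
The map $(u,v)\mapsto u+Ev$ is invertible. Hence, if $A$ is nonsingular, so is $A'$, and inverting \eqref{eq:coarse} gives
\begin{equation}\label{eq:two}
A^{-1}\approx_\epsilon D+E\,A'^{-1}E^T .
\end{equation}
If $A'^{-1}$ is replaced here by a $\delta$-approximation, the error is at most $\epsilon+\delta$.

We say that $T\subseteq V$ \emph{anchors} $A$ if every node is joined by a path to $T\cup\{0\}$. Equivalently, $A$ is positive definite on vectors that vanish on $T$. If $T\subseteq C$, then by \eqref{eq:coarse} it also anchors $A'$. In a nonsingular sum of networks, each summand is anchored by the nodes that it shares with the others.

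Coarsenings can be glued. Let $A=\sum_iA_i$, and let each $A_i$ have an $\epsilon$-coarsening whose set $C_i$ contains all the nodes that $A_i$ shares with other summands. Adding the relations \eqref{eq:coarse} gives an $\epsilon$-coarsening of $A$ with $A'=\sum_iA_i'$. The error does not grow with the number of pieces. If $b=\sum_ib_i$ with $b_i\in\R^{V_i}$, then
\[
E^Tb=\sum_iE_i^Tb_i,\qquad (Db+Ev)|_{V_i}=D_ib_i+E_i(v|_{C_i}),
\]
so the pieces work independently.

The following two results are proved in Section 3.

\begin{lemma}[One level]\label{lem:level}
There is an absolute constant $c\ge1$ with the following property. Let $A$ be a network on $\nu$ nodes, anchored by $T$, and let $k\ge2$. Then $A$ has a $(1/k)$-coarsening with
\[
T\subseteq C,\qquad |C\setminus T|\le\nu/k,\qquad \nnz(D)+\nnz(E)\le k^c\nu .
\]
\end{lemma}

\begin{theorem}[Representation]\label{thm:rep}
Let $A$ be a network on $N$ nodes, anchored by $T$, and let $0<\epsilon\le1/2$. There are
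\[
r=\Oh\!\left(\log\left(2+\frac{\log N}{\log(1/\epsilon)}\right)\right)
\]
successive coarsenings that reduce $A$ to a network on at most $2|T|$ nodes, including $T$. Their matrices $D_j,E_j$ have $\epsilon^{-\Oh(1)}N$ nonzeros in total. The error $\epsilon_j$ of level $j$ depends only on $j$ and $\epsilon$, and $\sum_{j\ge0}\epsilon_j\le\epsilon$. If $T=\emptyset$, then
\begin{equation}\label{eq:tel}
Z=D_0+E_0\bigl(D_1+E_1(\cdots D_{r-1}\cdots)E_1^T\bigr)E_0^T\;\approx_\epsilon\;A^{-1},
\end{equation}
and $Z$ is applied by a linear circuit of fan-in two, size $\epsilon^{-\Oh(1)}N$ and depth $\Oh(\log(N/\epsilon))$.
\end{theorem}

The local hierarchy is obtained by applying Theorem~\ref{thm:rep} to each $A_p$, with accuracy $\epsilon/2$ and with $T$ its set of shared nodes. Pad the shorter hierarchies with trivial levels ($F=\emptyset$), which cost nothing, and glue level by level. This takes $\Oh(n)$ flops and no communication. It reduces both parts of Theorem~\ref{thm:main} to the case in which \emph{every process holds at most $2h$ nodes} and an error $\epsilon/2$ is allowed. The new node sets are subsets of the old ones, so no boundary has grown.

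\subsection{Uniform distribution}
Consider a uniform three-dimensional grid divided into equal boxes, numbered in Morton order. Then $n=\Oh(N/P)$, $h=\Oh((N/P)^{2/3})$ and $\alpha=2/3$. We prove Theorem~\ref{thm:main}(a), which covers this case. The basic operation is a product with a sparse matrix of arbitrary pattern.

\begin{lemma}\label{lem:spmv}
Let $M$ have at most $\lambda g$ nonzeros, where $\lambda\ge1$ is an integer. Let the entries of $v$ and of $Mv$ be assigned to a group of $g\ge2$ processes, at most $\lambda$ of each per process. Then $Mv$ can be formed in $\Oh(\log g)$ hypercube steps, each with $\Oh(\lambda)$ words and flops.
\end{lemma}

\begin{proof}
We use two standard facts \cite{Leighton}. First, a permutation known in advance, with one word per process, can be routed in $2\log_2g-1$ steps by the Bene\v{s} method, which uses the dimensions in a fixed order. Second, segmented prefix sums and segmented broadcasts take $\Oh(\log g)$ steps of $\Oh(1)$ words, together with local work linear in the local data. A transfer in which every process sends and receives at most $\lambda$ words splits into $\lambda$ partial permutations by K\"onig's edge-coloring theorem. These can be routed simultaneously.

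List the nonzeros by columns, $\lambda$ per process. Route each entry of $v$ to the head of its column, broadcast it along the column, and multiply. Route the products into row order, add them by a segmented prefix sum, and route the row sums to their destinations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\theta=(1-\alpha)/(2c)$ and $g_0=1$. While $g_i<P$, let $g_{i+1}$ be the smallest power of two exceeding $g_i^{1+\theta}$, or $P$ if that is smaller. Then $2g_i\le g_{i+1}\le2g_i^{1+\theta}$. Let $k_i=k_*g_i^\theta$, where $k_*\ge4$ is a constant chosen below.

We maintain the following invariant: each group of size $g_i$ has a network on at most $2hg_i^\alpha$ of its original nodes, and the corresponding vectors are spread evenly over its processes. The local hierarchy gives this for $i=0$.

At stage $i$, each group of size $g_{i+1}$ adds the networks of its subgroups. The sum has at most $\nu_i=2hg_{i+1}g_i^{\alpha-1}$ nodes, even when they are counted with multiplicity. Apply Lemma~\ref{lem:level} with $k_i$, taking for $T$ those of its nodes that lie on the boundary of the group. Then $|T|\le hg_{i+1}^\alpha$, and
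\[
\frac{\nu_i}{k_i}=hg_{i+1}^\alpha\,\frac{2(g_{i+1}/g_i)^{1-\alpha}}{k_*g_i^\theta}\le hg_{i+1}^\alpha .
\]
This restores the invariant. The coarsenings of the different groups glue with error $1/k_i$.

On the way up, the group adds the vectors of its subgroups and multiplies by $E^T$. On the way down, it applies $D$ and $E$ and copies the result to its subgroups. These are four sparse products, each with at most $k_i^c\nu_i$ nonzeros. Lemma~\ref{lem:spmv} applies to them with
\[
\lambda_i=\left\lceil k_i^c\nu_i/g_{i+1}\right\rceil=\left\lceil 2hk_*^c\,g_i^{-(1-\alpha)/2}\right\rceil .
\]
Apart from the last one, the numbers $\log g_i$ grow geometrically. The total number of steps is therefore $\Oh(\sum_i\log g_{i+1})=\Oh(\log P)$. The words and the flops are bounded by a constant times
\[
\sum_i\log g_{i+1}+h\sum_i(1+\log g_i)\,g_i^{-(1-\alpha)/2}=\Oh(\log P+h),
\]
because the $g_i$ are distinct powers of two.

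There remains one network on at most $2hP^\alpha$ nodes. Apply Lemma~\ref{lem:level} another $\lceil\alpha/\theta\rceil$ times on the whole machine, with $T=\emptyset$ and $k=k_*P^\theta$. Each of these levels takes $\Oh(\log P)$ steps of $\Oh(1+hP^{-(1-\alpha)/2})$ words and flops, and they leave at most $2h$ nodes. Place the $j$th remaining entry on the process whose number is the bit reversal of $j\bmod P$. A group of size $g$ then holds at most $\lceil2hg/P\rceil$ entries. A binary tree gathers them on process $0$ in $\log_2P$ steps with $\Oh(\log P+h)$ words in all. Process $0$ applies Theorem~\ref{thm:rep} with accuracy $\epsilon/4$ in $\Oh(h)$ flops, and the result is scattered along the same tree.

Finally, the errors of the levels made by Lemma~\ref{lem:level} add up to at most $k_*^{-1}\bigl(\sum_i2^{-\theta i}+\lceil\alpha/\theta\rceil\bigr)$. This is at most $\epsilon/4$ for a suitable $k_*=k_*(\epsilon,\alpha)$.
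\end{proof}

The costs of the phases are collected in Table~\ref{tab:break}.

\begin{table}[t]
\caption{Costs of the phases in Theorem~\ref{thm:main}(a). There are $\Oh(\log\log(4P))$ global stages.}
\label{tab:break}
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Phase & Processes involved & Messages & Words\\
\hline\hline
Local hierarchy & $1$ & $0$ & $0$\\
\hline
Global stage $i$ & $g_{i+1}$ & $\Oh(\log g_{i+1})$ & $\Oh\bigl((1+hg_i^{-(1-\alpha)/2})\log g_{i+1}\bigr)$\\
\hline
Last levels and root & $P$ & $\Oh(\log P)$ & $\Oh(\log P+h)$\\
\hline
Total & & $\Oh(\log P)$ & $\Oh(\log P+h)$\\
\hline
\end{tabular}
\end{table}

\subsection{Nonuniform distribution}\label{sec:nonuniform}
The proof above uses no geometry beyond the surface exponent. It therefore extends to graded meshes, with no restriction on the depth of refinement. Say that a graph \emph{has $\alpha$-separators} if its degree is bounded and every subgraph with $M$ vertices can be split into components of size at most $2M/3$ by deleting $\Oh(M^\alpha)$ vertices. The well-shaped meshes in $\R^d$ of Miller, Teng, Thurston and Vavasis \cite{MTTV} have this property with $\alpha=1-1/d$, for $d\ge2$.

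\begin{corollary}\label{cor:mesh}
Let $A$ be a nonsingular network whose graph, without the ground, has $\alpha$-separators with $0<\alpha<1$. Let $P$ be a power of two with $2\le P\le N$. For a suitable distribution, $A\phi=b$ can be solved to relative error $\tau\le1/2$ in the energy norm by $\Oh(\log(1/\tau))$ iterations. Each iteration takes $\Oh(N/P+\log P)$ flops, $\Oh(\log P)$ messages and $\Oh(\log P+(N/P)^\alpha)$ words. The constants do not depend on the conductances.
\end{corollary}

\begin{proof}
We use the balanced bisection argument of Bhatt and Leighton \cite{BL}. Recursive separation orders any set of $M$ vertices so that $\Oh(M^\alpha)$ of its internal edges cross each position. Slide a window of $\lfloor M/2\rfloor$ vertices cyclically along this order, and count the edges that lead from the window out of the set. The count changes by $\Oh(1)$ per shift, and its average is within $\Oh(1)$ of half the total. Some window therefore bisects both the vertices and the outgoing edges up to $\Oh(1)$, and it cuts $\Oh(M^\alpha)$ internal edges.

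Bisect recursively. The largest number $\beta_i$ of edges leaving a part at depth $i$ satisfies $\beta_{i+1}\le\beta_i/2+\Oh((N/2^i)^\alpha)$. Since $\alpha<1$, it follows that $\beta_i=\Oh((N/2^i)^\alpha)$. Let each process own one part at depth $\log_2P$, and give each edge to the owner of one of its ends. Every boundary node of a group is then an end of an edge leaving that group. Hence $n=\Oh(N/P)$, $h=\Oh((N/P)^\alpha)$, and the surface exponent is $\alpha$.

Take $\epsilon=1/4$ in Theorem~\ref{thm:main}(a) and iterate $\phi\leftarrow\phi+Z(b-A\phi)$ from $\phi=0$. The error contracts by a factor $e^{1/4}-1<1/2$. The residual is $\sum_p(b_p-A_p\phi)$, so it needs no further communication.
\end{proof}

The corollary also covers linear finite elements on a shape-regular simplicial mesh with $\alpha$-separators, for any positive scalar coefficient. Each element matrix is spectrally equivalent to a multiple of the Laplacian of the complete graph on its vertices, with constants that depend only on shape regularity \cite{BHV}. One assigns elements instead of edges, builds $Z$ for the resulting network, and damps the iteration by a constant.

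We now drop all assumptions on the graph and the partition.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
After the local hierarchy, the network has at most $2hP$ nodes. Take its circuit from Theorem~\ref{thm:rep}. Add binary trees that sum the contributions of the processes to each input and that copy each output to the processes that need it. The result has size $\Oh(hP)$ and depth $\Oh(\log(hP))$. By Hoover, Klawe and Pippenger \cite{HKP}, a circuit of fan-in two can be given fan-out two, with its size multiplied by a constant, and with its depth multiplied by a constant and increased by the logarithm of the number of outputs. We may thus assume that fan-in and fan-out are at most two.

Divide the gates of each depth into batches of at most $P$, one gate per process. Put the inputs into $2h$ initial batches and the outputs into $2h$ final batches, each entry on its own process. There are $\Oh(h+\log(hP))=\Oh(h+\log P)$ batches. Form a bipartite multigraph with one edge for each wire, from the batch that produces its value to the batch that consumes it. Its degrees are at most $2P$, so its edges can be properly colored with $2P$ colors. Give two colors to each process.

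Evaluate the batches in order. After a batch, send the value on each outgoing wire to the process that has its color. Before a batch, fetch its operands from those processes. In either transfer every process sends at most two words and receives at most two, so two steps suffice. Each batch costs $\Oh(1)$ words and flops.
\end{proof}

\subsection{Lower bounds}
For lower bounds we ask less of the algorithm. Each node has a single owner, which is given that entry of $b$ and must output that entry of a vector $\phi(b)$. The algorithm has \emph{accuracy} $\tau$ if $\|\phi(b)-A^{-1}b\|_A\le\tau\|A^{-1}b\|_A$ for all $b$. It may use unlimited setup, storage and arithmetic, and it need not be linear. We assume only that its schedule is fixed and that its messages depend continuously on $b$. Some regularity is necessary, since otherwise one real number could encode many; compare Abelson \cite{Abelson}.

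\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $A$ be the seven-point Dirichlet Laplacian on a cubic grid with $N$ nodes, and let $4\le P\le N$. If no process owns more than $2N/P$ nodes, then every algorithm of accuracy $1/10$ uses $\Omega(\log P)$ messages and $\Omega(\log P+(N/P)^{2/3})$ words.
\item[(b)] Take any graph in which the nodes have bounded degree and are connected to the ground, and any assignment of owners. Suppose that $h$ edges join the nodes of some process to nodes of other processes. For every $\tau<1$ there are conductances for which every algorithm of accuracy $\tau$ uses $\Omega(h)$ words.
\end{enumerate}
\end{theorem}

If $h$ is the largest such number of edges, then giving each edge to the owner of one of its ends leaves at most $2h$ shared nodes per process. So (b) matches Theorem~\ref{thm:main}(b) for every partition of a graph of bounded degree, up to the additive term $\log P$.

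\begin{proof}
Let $S$ be the set owned by one process. Let $J$ be the diagonal matrix equal to $1$ on $S$ and $-1$ elsewhere. Suppose that on a subspace $U$ of dimension $\mu$ we have
\begin{equation}\label{eq:gap}
(1-\tau)\|u\|_A^2>(1+\tau)\|Ju\|_A^2\qquad(u\ne0).
\end{equation}
We claim that the process sends and receives at least $\mu$ words in total.

If it does not, the Borsuk--Ulam theorem gives a nonzero $b=Au$, with $u\in U$, such that $b$ and $-b$ produce the same transcript of these words. The input $Jb$ agrees with $b$ on $S$ and with $-b$ elsewhere. By induction on the steps it produces the same transcript too, and so does $-Jb$. Each side determines its output from its own input and the transcript. Hence $\phi(Jb)-\phi(-Jb)=J(\phi(b)-\phi(-b))$, and
\[
(Jb)^T\bigl(\phi(Jb)-\phi(-Jb)\bigr)=b^T\bigl(\phi(b)-\phi(-b)\bigr).
\]
The accuracy implies $|f^T\phi(f)-\|f\|_{A^{-1}}^2|\le\tau\|f\|_{A^{-1}}^2$ for every $f$. Therefore $(1-\tau)\|Jb\|_{A^{-1}}^2\le(1+\tau)\|u\|_A^2$. On the other hand, $\|u\|_A^2=(Jb)^TJu\le\|Jb\|_{A^{-1}}\|Ju\|_A$. These two inequalities contradict \eqref{eq:gap}, which proves the claim.

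Since the degree is bounded, a constant fraction of the edges leaving $S$ form an induced matching $\{x_i,y_i\}$ with $x_i\in S$. Let $U$ consist of the vectors $u=\sum_ia_i(\one_{x_i}-\one_{y_i})$, for which $Ju=\sum_ia_i(\one_{x_i}+\one_{y_i})$. For (b), give the matching conductance $1$ and all other edges conductance $\delta$. Then $\|u\|_A^2\ge4|a|^2$ and $\|Ju\|_A^2=\Oh(\delta)|a|^2$, so \eqref{eq:gap} holds for small $\delta$.

For (a), we have $\|u\|_A^2=14|a|^2$ and $\|Ju\|_A^2=10|a|^2$, so \eqref{eq:gap} holds with $\tau=1/10$. Some process has $N/P\le|S|\le N/2$. The edge-isoperimetric inequality for the grid \cite{BoL} gives $\Omega(|S|^{2/3})$ edges from $S$ to the other nodes. Thus $\Omega((N/P)^{2/3})$ words are needed, and in particular at least one step.

It remains to count the steps. After $t$ steps, the output of process $p$ on its set $S_p$ depends on the inputs of at most $2^t$ processes. These own a set $I_p$ of at most $2^{t+1}N/P$ nodes, and $\phi(\one)=\phi(\one_{I_p})$ on $S_p$. The discrete Sobolev inequality $\|u\|_{\ell^6}=\Oh(\|u\|_A)$ gives $\|\one_I\|_{A^{-1}}=\Oh(|I|^{5/6})$ for every set $I$. Hence
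\[
\one^T\phi(\one)=\sum_p\one_{S_p}^T\phi(\one_{I_p})\le2\sum_p\|\one_{S_p}\|_{A^{-1}}\|\one_{I_p}\|_{A^{-1}}=\Oh\bigl(2^{5t/6}P(N/P)^{5/3}\bigr).
\]
Taking for $u$ the distance to the ground gives $\one^TA^{-1}\one\ge(\one^Tu)^2/\|u\|_A^2=\Omega(N^{5/3})$. Since $\one^T\phi(\one)\ge\frac9{10}\one^TA^{-1}\one$, we obtain $t\ge\frac45\log_2P-\Oh(1)$. Steps that carry no word can be omitted, so the same bound holds for the words.
\end{proof}

\section{Network Inverses as Algebraic Variants of FMM}
We now construct the representation. The only substantial external result that we use is the following.

\medskip\noindent\textbf{Sparsification} \cite{BSS}. \emph{For $0<\delta\le1$, every weighted graph on $\nu$ vertices has a reweighted subgraph with $\Oh(\nu/\delta^2)$ edges whose Laplacian is a $\delta$-approximation of the original one. It can be found in polynomial time.}

\subsection{Representation}
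This subsection proves Lemma~\ref{lem:level}. Put $\delta=1/(10k)$. Apply sparsification to the graph on $V\cup\{0\}$. At the cost of an error $\delta$, we may assume that $A$ has $m=\Oh(k^2\nu)$ edges. It is still anchored by $T$. Put
\[
\ell=\lceil k(2m/\nu+9)\rceil=\Oh(k^3).
\]
Orient the edges. For $e=(x,y)$ let $\beta_e=\one_x-\one_y$, with $\one_0=0$. Let $B$ have the rows $\sqrt{w_e}\,\beta_e^T$, so that $A=B^TB$. The \emph{degree} of a vertex is its number of edges, and the \emph{volume} of a set is the sum of its degrees.

\paragraph{The coarse nodes.}
Break ties between conductances by a fixed order, and let $\mathcal T$ be the maximum spanning forest. Root its trees. As long as some subtree has volume greater than $\ell$, select the root of a minimal such subtree and delete the subtree. At most $2m/\ell$ vertices are selected. Let $C_1$ be the selected vertices other than the ground. Every component of $\mathcal T-(C_1\cup\{0\})$ has volume at most $\ell$.

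Consider the random walk that chooses edges in proportion to their conductances. For a set $C\supseteq T$, let $q_C(x,y)$ be the probability that the walk from $x$ visits $y$ before reaching $C\cup\{0\}$, time zero included. It is zero if $x$ or $y$ lies in $C\cup\{0\}$, and it can only decrease when $C$ is enlarged.

Let $C_2$ contain each node independently with probability $1/\ell$, and put $C'=T\cup C_1\cup C_2$. The $i$th distinct node of a walk is visited before $C'\cup\{0\}$ only if none of its first $i$ distinct nodes lies in $C_2$. Hence, for every $x$,
\[
\mathbb E\sum_yq_{C'}(x,y)\le\sum_{i\ge1}(1-1/\ell)^i\le\ell .
\]
By Markov's inequality, with probability at least $1/3$ we have both $|C_2|\le3\nu/\ell$ and $\sum_{x,y}q_{C'}(x,y)\le3\ell\nu$. Fix such a set $C_2$. Let $C_3$ consist of the nodes $x$ with $\sum_y(q_{C'}(x,y)+q_{C'}(y,x))>\ell^2$. There are at most $6\nu/\ell$ of them.

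Put $C=C'\cup C_3$, $F=V\setminus C$ and $q=q_C$. Then $|C\setminus T|\le(2m+9\nu)/\ell\le\nu/k$. Every node of $F$ has degree at most $\ell$, and
\begin{equation}\label{eq:q}
\sum_y\bigl(q(x,y)+q(y,x)\bigr)\le\ell^2\qquad\text{for all }x.
\end{equation}

\paragraph{The screened dipole interaction.}
Let $G$ be $A_{FF}^{-1}$ extended by zero, and put $\Pi=BGB^T$. For an edge $f$, define $i_f(x)=w_f\beta_f^TG\one_x$. This is the current in $f$ when a unit current enters at $x$ and $C\cup\{0\}$ is grounded. A unit electrical flow is acyclic, so $|i_f(x)|\le1$.

As a function of $x$, the current $i_f=w_fG\beta_f$ vanishes on $C\cup\{0\}$ and is harmonic at the nodes of $F$ that are not ends of $f$. The function $\sum_{y\in f}q(x,y)$ has the same two properties, and it is at least $1$ at the ends of $f$ that lie in $F$. The maximum principle gives
\[
|i_f(x)|\le\sum_{y\in f}q(x,y).
\]
For $e=(x,x')$ we have $\Pi_{ef}=\sqrt{w_e/w_f}\,(i_f(x)-i_f(x'))$. We use this formula when $w_e\le w_f$, and we use the symmetry of $\Pi$ otherwise. In both cases the conductances drop out:
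\[
|\Pi_{ef}|\le\sum_{x\in e}\sum_{y\in f}\bigl(q(x,y)+q(y,x)\bigr).
\]
Only nodes $y\in F$ contribute, and each lies on at most $\ell$ edges. So \eqref{eq:q} gives the screening estimate
\begin{equation}\label{eq:screen}
\sum_f|\Pi_{ef}|\le2\ell^3\qquad\text{for all }e .
\end{equation}

Write $\Pi=\Delta+L_1-L_2$. Here $\Delta$ is diagonal, and $L_1,L_2$ are Laplacians of graphs whose vertices are the $m$ edges. Their weights are the absolute values of the negative and of the positive off-diagonal entries of $\Pi$, respectively. By \eqref{eq:screen}, $\|L_1\|,\|L_2\|\le4\ell^3$. Put $\eta=\delta/(6\ell^2)$, and sparsify $L_1$ and $L_2$ with relative error $\eta/(16\ell^3)$. This gives a symmetric matrix $\widetilde\Pi$ with
\begin{equation}\label{eq:pit}
\|\widetilde\Pi-\Pi\|\le\eta,\qquad\nnz(\widetilde\Pi)=\Oh(m\ell^6/\eta^2).
\end{equation}

\paragraph{Monopoles and dipoles.}
Contract $C\cup\{0\}$ to a single root. The resulting multigraph is connected because $T$ anchors $A$. Let $\mathcal T'$ be its maximum spanning tree, with the same rule for ties. The ends of an edge outside $\mathcal T$ are joined by a path of heavier edges, and this remains true after contraction. Hence $\mathcal T'\subseteq\mathcal T$. Call the components of $\mathcal T'$ without its root \emph{cells}. By the choice of $C_1$, each cell has volume at most $\ell$, and therefore at most $\ell$ nodes.

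For $x\in F$, let $\pi(x)$ be the path in $\mathcal T'$ from $x$ to the root, and let $\rho(x)\in C\cup\{0\}$ be its end before contraction. For $x\in C\cup\{0\}$, let $\pi(x)$ be empty and $\rho(x)=x$. Define the piecewise constant extension $Q$ by $(Qv)_x=v_{\rho(x)}$, with $v_0=0$. Define $R$ by $R_{xf}=\pm w_f^{-1/2}$ for $f\in\pi(x)$ and $R_{xf}=0$ otherwise, with the plus sign when $f$ is oriented toward the root. Summing differences along $\pi(x)$ gives
\begin{equation}\label{eq:RB}
RBu=u-Q(u|_C)\qquad(u\in\R^V).
\end{equation}
Thus $Q^T$ collects the charge of each cell into a monopole, and $R^T$ expresses what is left as dipoles on the tree edges. Each column of $R$ has at most $\ell$ nonzeros.

Row $e$ of $BR$ is supported on the path in $\mathcal T'$ between the ends of $e$, and its entries are $\pm\sqrt{w_e/w_f}$. Every edge $f$ on that path has $w_f\ge w_e$, because the tree is maximal. So the entries of $BR$ have absolute value at most $1$. A row has at most $2\ell$ nonzeros. Column $f$ has at most $\ell$, since $e$ must have an end in the cell that contains the lower end of $f$. Bounding the norm by the geometric mean of the largest absolute row and column sums, we get
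\begin{equation}\label{eq:BR}
\|BR\|\le2\ell .
\end{equation}

\paragraph{The matrices $D$ and $E$.}
Let $H=(I-GA)Q$ be the harmonic extension from $C$. Let $A'=H^TAH$ be the Schur complement of $A$ onto $C$, which is again a network. By \eqref{eq:RB} we have $RBG=G$, and therefore
\[
G=R\,\Pi R^T,\qquad H=Q-R\,\Pi BQ .
\]
We define
\[
D=R\,\widetilde\Pi R^T,\qquad E=Q-R\,\widetilde\Pi BQ .
\]
The rows of $R$ in $C$ vanish, so $D$ is supported on $F\times F$ and the rows of $E$ in $C$ form the identity. Each row of $BQ$ has at most two nonzeros. Hence
\[
\nnz(D)+\nnz(E)\le\nu+(\ell^2+2\ell)\nnz(\widetilde\Pi)=\Oh(k^{40}\nu).
\]
Since $k\ge2$, this is at most $k^c\nu$ for an absolute constant $c$.

It remains to check \eqref{eq:coarse}. By \eqref{eq:pit} and \eqref{eq:BR},
\[
\bigl\|A_{FF}^{1/2}(D-G)_{FF}A_{FF}^{1/2}\bigr\|=\|B(D-G)B^T\|\le4\ell^2\eta\le\delta .
\]
Thus $D_{FF}$ is positive definite and $D_{FF}^{-1}\approx_{2\delta}A_{FF}$. Next, \eqref{eq:RB} with $u=Hv$ gives $Qv=Hv-RBHv$, so that $\|BQv\|\le3\ell\|Hv\|_A$. Consequently
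\[
\|(E-H)v\|_A=\|BR(\widetilde\Pi-\Pi)BQv\|\le6\ell^2\eta\,\|Hv\|_A=\delta\|Hv\|_A .
\]
For $u\in\R^F$, the vectors $u$ and $Hv$ are $A$-orthogonal. In particular $\|Hv\|_A\le\|u+Hv\|_A$, and so
\[
\|u+Ev\|_A^2\;\approx_{4\delta}\;\|u+Hv\|_A^2=u^TA_{FF}u+v^TA'v .
\]
Together with the initial sparsification, the total error is at most $7\delta\le1/k$. This proves Lemma~\ref{lem:level}.\qed

\subsection{Matrix-vector multiplication}
The product $\phi_0=Zb_0$ in \eqref{eq:tel} has the three phases of the FMM.
\begin{description}
\item[Upsweep.] Compute $b_{j+1}=E_j^Tb_j$. This plays the role of P2M and M2M.
\item[Coupling.] Compute $D_jb_j$ on all levels independently. This plays the role of P2P and M2L.
\item[Downsweep.] Compute $\phi_j=D_jb_j+E_j\phi_{j+1}$. This plays the role of L2L and L2P.
\end{description}
Unlike the cluster bases of an $\mathcal H^2$-matrix, the columns of $E_j$ may have overlapping supports, and the supports are determined by the conductances.

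\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Put $\theta=1/(2c)$ and $k_0=\epsilon^{-1}\sum_{j\ge0}2^{-\theta j}\ge2$. Define
\[
K_0=1,\qquad k_j=k_0K_j^\theta,\qquad K_{j+1}=k_jK_j .
\]
Then $K_j\ge2^j$ and $k_{j+1}=k_j^{1+\theta}$. The errors $\epsilon_j=1/k_j$ add up to at most $\epsilon$.

Suppose that level $j$ has $\nu_j$ nodes, of which $m_j$ lie outside $T$. Stop if $m_j\le|T|$. Otherwise $\nu_j\le2m_j$. To control the depth, we count the paths of the upsweep that end at each node:
\[
\omega_0(x)=1,\qquad\omega_{j+1}(y)=\sum_{x:\,(E_j)_{xy}\ne0}\omega_j(x),\qquad\Omega_j=\sum_x\omega_j(x).
\]
Call $x$ \emph{heavy} if $\omega_j(x)>4k_j\Omega_j/\nu_j$. At most $\nu_j/(4k_j)$ nodes are heavy. Apply Lemma~\ref{lem:level} with parameter $4k_j$, keeping both $T$ and the heavy nodes. Then $m_{j+1}\le\nu_j/(2k_j)\le m_j/k_j$, and hence $m_j\le N/K_j$.

Level $j$ has at most
\[
(4k_j)^c\cdot2N/K_j=2(4k_0)^cNK_j^{-1/2}
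\]
nonzeros. The sum over $j$ is $\Oh(k_0^cN)=\epsilon^{-\Oh(1)}N$. The construction stops at the latest when $K_j>N$, so $K_{r-1}\le N$. For $r\ge2$ this gives $k_0^{(1+\theta)^{r-2}}=k_{r-2}\le N$, which is the stated bound on $r$. If $T=\emptyset$, the last level is empty, and \eqref{eq:tel} follows by iterating \eqref{eq:two}.

Finally we bound the depth. The row of $E_j$ at a heavy node has a single nonzero. Therefore
\[
\Omega_{j+1}\le\Omega_j+\frac{4k_j\Omega_j}{\nu_j}\nnz(E_j)\le k_j^{\Oh(1)}\Omega_j ,
\]
and $\Omega_j\le NK_j^{\Oh(1)}\le(N/\epsilon)^{\Oh(1)}$ for $j<r$. Regard the three phases as a circuit with at most $2r$ layers, whose gates are linear combinations of unbounded fan-in. A path from an input to an output goes up to some level $j$, crosses $D_j$ and comes down. So there are at most $\sum_{j<r}\Omega_j^2=(N/\epsilon)^{\Oh(1)}$ such paths. Discard the gates that lie on none of them.

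By Kraft's inequality, terms available at integer times $t_i$ can be added by a binary tree by time $\lceil\log_2\sum_i2^{t_i}\rceil$; see \cite{Golumbic}. Allow one more time unit for the scalar multiplications. By induction on $s$, a gate in layer $s$ that is reached by $M$ paths is then finished by time $\log_2M+2s$. The depth is thus $\Oh(\log(N/\epsilon)+r)=\Oh(\log(N/\epsilon))$, and the size is proportional to the number of nonzeros.
\end{proof}

For fixed $\epsilon$, a solve is a sequence of $\Oh(\log\log N)$ sparse products of total size $\Oh(N)$. With $\epsilon=N^{-\delta}$ for a fixed $\delta>0$, the size is $N^{1+\Oh(\delta)}$ and the number of products is a constant. A constant number of refinement steps then gives any prescribed inverse polynomial accuracy.

\subsection{The number of levels}
The trade-off between size and levels in Theorem~\ref{thm:rep} is optimal for this format, already in one dimension.

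\begin{proposition}\label{prop:levels}
Let $A$ be the path on $N\ge2$ nodes with unit conductances, grounded at both ends. Suppose that $r$ successive coarsenings of total error at most $1$ reduce it to the empty network, and that $\sum_j\nnz(D_j)\le\sigma N$ with $\sigma\ge2$. Then $r\ge\log_4(\log N/\log\sigma)-\Oh(1)$.
\end{proposition}

\begin{proof}
Setting $v=0$ in \eqref{eq:coarse} shows that $D_{FF}^{-1}\approx_\epsilon A_{FF}$. Minimizing over $u$ shows that $A'$ is an $\epsilon$-approximation of the Schur complement. Let $U_j$ be the node set of level $j$, and let $F_j=U_j\setminus U_{j+1}$. Schur complements compose and preserve approximation. By induction, $D_j\approx_1G_j$, where $G_j$ is the restriction to $F_j$ of the Green's function of the path grounded also on $U_{j+1}$.

On an interval $[0,\Lambda]$ between consecutive grounded points, $G_j(x,y)=x(\Lambda-y)/\Lambda$ for $x\le y$. Classify the nodes of $F_j$ by their interval, by its nearer end, and by the integer part of $\log_2$ of the distance to that end. Put $z_x=G_j(x,x)^{-1/2}$. Within a class we have $z_xG_j(x,y)z_y\ge1/2$, and all entries of $G_j$ are nonnegative.

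Let $K_j=(N+1)/(|U_j|+1)$. The intervals have mean length $K_{j+1}$, so by concavity there are $\Oh(N\log(2K_{j+1})/K_{j+1})$ classes. If $K_{j+1}\ge2K_j$, then $|F_j|\ge N/(2K_j)$, and the Cauchy--Schwarz inequality gives
\[
z^TG_jz=\Omega\!\left(\frac{NK_{j+1}}{K_j^2\log(2K_{j+1})}\right).
\]
Since $0\preceq D_j\preceq eG_j$, each term of $z^TD_jz$ has absolute value at most $e$. Hence $z^TG_jz\le e^2\nnz(D_j)\le e^2\sigma N$. It follows that $K_{j+1}=\Oh(\sigma^2K_j^4)$, and this also holds when $K_{j+1}<2K_j$. As $K_0=1$ and $K_r=N+1$, we obtain $\log N=\Oh(4^r\log\sigma)$.
\end{proof}

\section{Conclusions}
For diffusion operators, the communication cost of the FMM can be attained without an explicit Green's function, a bound on the contrast, or a geometric low-rank structure. For nonsingular networks, at fixed accuracy in the energy norm and after setup, we have proved the following.
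\begin{itemize}
\item On uniform and well-shaped graded meshes in $d\ge2$ dimensions, the inverse can be applied with $\Oh(N/P+\log P)$ flops, $\Oh(\log P)$ messages and $\Oh(\log P+(N/P)^{1-1/d})$ words, for all conductances. On the cubic grid, both communication bounds are optimal among balanced algorithms with a fixed schedule and continuous messages.
\item On an arbitrary graph with an arbitrary partition, $\Oh(\log P+h)$ words suffice. For graphs of bounded degree, the term $h$ is necessary in the worst case over the conductances. The dimension enters only through the halo size $h$.
\item The inverse has a telescoping representation of linear size with $\Oh(\log\log N)$ levels, and in general no representation of this form and size has asymptotically fewer.
\end{itemize}

These are asymptotic results. The exponent $40$ in the proof of Lemma~\ref{lem:level} makes the constants far too large for direct use, and we have not analyzed rounding errors. Four questions remain.
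\begin{itemize}
\item What is the smallest exponent $c$ in Lemma~\ref{lem:level}, and does a simple variant of the construction perform well in practice?
\item Can the setup itself be carried out with communication comparable to that of one solve?
\item Corollary~\ref{cor:mesh} multiplies the cost by $\log(1/\tau)$. What is the optimal dependence of messages and words on the accuracy?
\item The screening estimate rests on the maximum principle. Is there a substitute for elasticity, or for strong anisotropy that is not aligned with the mesh?
\end{itemize}

\end{document}
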